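\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Diag}{\operatorname{diag}}
\newcommand{\ts}{^T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\title{A Variational Equation for the Least-Squares Backward Error Beyond the Frobenius Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallman showed that the Frobenius-norm backward error of a linear least-squares problem decomposes into backward errors of pairs of vectors. This paper extends the decomposition to every norm that is a maximum of column-weighted Frobenius norms. These include the spectral norm, the columnwise norm, and the Schatten $s$-norms with $s\geq2$. For an $m\times n$ matrix and $d$ right-hand sides, the formula is exact when $m\geq n+d$ and is otherwise accurate to a factor of $\sqrt2$. Both the threshold and the factor are sharp. A special case is an exact formula for the spectral-norm backward error. For $1\leq s<2$, no such decomposition exists and the backward error is NP-hard to compute. As applications, the Karlson-Wald\'en estimate is extended to all unitarily invariant norms, and a sketching-based lower bound is given for multiple right-hand sides.
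\end{abstract}

\section{Introduction}
Let $X\in\R^{n\times d}$ be an approximate minimizer of $\|AX-B\|_F$, where $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$, and let $R\equiv B-AX$. Given a weight $\theta\in(0,\infty)$ and perturbations $E$ of $A$ and $F$ of $B$, write
\[
\Delta\equiv[E,\theta F],\qquad U\equiv\begin{bmatrix}I_n\\0\end{bmatrix},\qquad V\equiv\begin{bmatrix}X\\-\theta^{-1}I_d\end{bmatrix}.
\]
For $\theta=\infty$ only $A$ is perturbed, and we put $\Delta\equiv E$, $U\equiv I_n$, $V\equiv X$. In both cases the perturbed matrix is $A+\Delta U$ and the perturbed residual is $R-\Delta V$. The {\em backward error} of $X$ in a norm $\|\cdot\|$ is therefore
\begin{equation}\label{def:beta}
\beta\equiv\min\left\{\|\Delta\|\,:\,(A+\Delta U)\ts(R-\Delta V)=0\right\}.
\end{equation}
We call $\Delta$ {\em feasible} if it satisfies this constraint. The following is assumed throughout.

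\begin{assumption}\label{cond:rank}
The matrix $V$ has full column rank. Equivalently, $\theta<\infty$ or $X$ has full column rank.
\end{assumption}

The weaker condition $\mathcal R(R\ts)\subseteq\mathcal R(V\ts)$ used in \cite{hallman2026} reduces to this one after $X$ and $B$ are multiplied on the right by an orthonormal basis of $\mathcal R(V\ts)$.

The Frobenius case is well understood. For matrices $C$ and $D$ with equally many rows, define
\begin{equation}\label{def:mu}
\mu(C,D)\equiv\min_\Pi\left(\|\Pi C\|_F^2+\|(I-\Pi)D\|_F^2\right)^{\frac12}.
\end{equation}
Here and below, $\Pi$ denotes an orthogonal projector of any rank. The Frobenius backward error is $\beta_F=\mu(A,R_\theta)$ with $R_\theta\equiv R(V\ts V)^{-1/2}$ \cite{walden1995,sun1996}. Hallman \cite[Thm.~1]{hallman2026} proved that for all $C\in\R^{m\times n}$ and $D\in\R^{m\times d}$,
\begin{equation}\label{eqn:hallman}
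\mu^2(C,D)=\max_{P\ts P=Q\ts Q=I_k}\ \sum_{i=1}^k\mu^2(Cp_i,Dq_i),\qquad k\equiv\min(n,d),
\end{equation}
where $p_i$ and $q_i$ are the columns of $P\in\R^{n\times k}$ and $Q\in\R^{d\times k}$. The summands have a closed form, so each choice of $P$ and $Q$ certifies a lower bound.

Less is known in other norms. For the spectral norm and $d=1$, Wald\'en, Karlson, and Sun \cite{walden1995} gave upper and lower bounds and found the optimum under additional conditions. We know of no general formula for that case. Nor do we know of one for the columnwise backward error, which is the quantity controlled by the error analysis of Householder QR \cite[Ch.~20]{higham2002}.

We treat all norms of the form
\[
\|\Delta\|_{\cW}\equiv\max_{W\in\cW}\|\Delta W^{1/2}\|_F,
\]
where $\cW$ is a compact convex set of positive semidefinite matrices, at least one of which is positive definite. The main examples are:
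\begin{itemize}
\item the Frobenius norm, with $\cW=\{I\}$;
\item the spectral norm $\|\cdot\|_2$, with $\cW=\{W\succeq0:\tr W\leq1\}$;
\item the Schatten norm $\|\cdot\|_{(s)}$ for $s\geq2$, with $\cW$ the positive semidefinite part of the unit ball dual to $\|\cdot\|_{(s/2)}$, and likewise every $Q$-norm in the sense of \cite[Ch.~IV]{bhatia1997};
\item the columnwise norm $\max_j\|\Delta e_j\|_2/c_j$ with $c_j>0$, for which $\cW$ is the convex hull of the matrices $e_je_j\ts/c_j^2$.
\end{itemize}
Call a pair $(P,Q)\in\R^{n\times k}\times\R^{d\times k}$ {\em admissible} if some $W\in\cW$ satisfies
\[
UPP\ts U\ts\preceq W\quad\text{and}\quad VQQ\ts V\ts\preceq W.
\]
By Condition~\ref{cond:rank}, the admissible pairs form a compact set. Our main theorem says that \eqref{eqn:hallman} holds in all of these norms, with the same summands and the same number of terms. Only the constraint on $P$ and $Q$ changes.

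\begin{theorem}\label{thm:main}
Let $\beta_{\cW}$ be the backward error in the norm $\|\cdot\|_{\cW}$, and let
\begin{equation}\label{eqn:main}
\delta_{\cW}\equiv\max_{(P,Q)\ \mathrm{admissible}}\left(\sum_{i=1}^k\mu^2(Ap_i,Rq_i)\right)^{\frac12}.
\end{equation}
\begin{enumerate}
\item[(i)] If $m\geq\rank A+\rank R$, and in particular if $m\geq n+d$, then $\beta_{\cW}=\delta_{\cW}$. If $\cW$ is a single matrix, this holds for every $m$.
\item[(ii)] In all cases, $\delta_{\cW}\leq\beta_{\cW}\leq\sqrt2\,\delta_{\cW}$.
\item[(iii)] For any dimensions with $m<n+d$, there is a problem for which $\beta_{\cW}=\sqrt2\,\delta_{\cW}>0$ in the spectral norm.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\cW=\{I\}$, $X=0$, and $\theta=1$. Then $\beta_{\cW}=\mu(A,B)$, the admissible pairs are the pairs of contractions, and the maximizer constructed in the proof has orthonormal columns. This special case is \eqref{eqn:hallman}, which our proof uses as an ingredient.
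\end{remark}

For example, if $m>n$, $d=1$, and $\theta=\infty$, then \eqref{eqn:main} gives the spectral-norm backward error of a vector $x\neq0$ with residual $r$ as
\[
\beta_2=\max_{p\in\R^n}\frac{\|r+Ap\|_2-\|r-Ap\|_2}{\|x+p\|_2+\|x-p\|_2}.
\]
The range $s\geq2$ of Schatten norms cannot be enlarged, as Theorem~\ref{thm:hard} will show.

Section~\ref{sec:background} collects the known facts that we use. Section~\ref{sec:interval} shows that \eqref{def:beta} is equivalent to a convex problem when there are enough rows. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, specializes it to the spectral norm, and turns to $s<2$. Section~\ref{sec:bounds} derives error bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}
Let $\cT\equiv\{T\in\R^{m\times m}:0\preceq T\preceq I\}$. This set is compact and convex, and its extreme points are the orthogonal projectors. For symmetric $H$, the minimum of $\tr(TH)$ over $\cT$ is $\tr_-(H)$, the sum of the negative eigenvalues of $H$. Hence
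\begin{equation}\label{eqn:mu_relaxed}
\begin{split}
\mu^2(C,D)&=\min_{T\in\cT}\ \tr(C\ts TC)+\tr(D\ts(I-T)D)\\
&=\|D\|_F^2+\tr_-(CC\ts-DD\ts),
\end{split}
\end{equation}
where the last expression is Sun's \cite{sun1996}. If $H$ is nonsingular, then {\em every} minimizer $T$ is a projector. Indeed, in an eigenbasis of $H$ each diagonal entry of $T$ must be $0$ or $1$, and then $0\preceq T\preceq I$ forces $T$ to be diagonal.

For vectors $a$ and $r$, not both zero, \cite[Thm.~3]{hallman2026} gives
\begin{equation}\label{eqn:mu_vector}
\mu(a,r)=\frac{\big|\|a+r\|_2-\|a-r\|_2\big|}{2}=\frac{2|a\ts r|}{\|a+r\|_2+\|a-r\|_2}.
\end{equation}
By the parallelogram law, it follows that
\begin{equation}\label{eqn:mu_sandwich}
(a\ts r)^2\leq\mu^2(a,r)\left(\|a\|_2^2+\|r\|_2^2\right)\leq2(a\ts r)^2.
\end{equation}

\subsection{The Karlson-Wald\'en estimate}
The estimate of Karlson and Wald\'en \cite{karlson1997}, in the form given in \cite{hallman2020} for multiple right-hand sides, is
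\[
\nu(C,D)\equiv\min\left\{\|[E,F]\|_F\,:\,E\ts D+C\ts F=C\ts D\right\}.
\]
It satisfies $\nu\leq\mu\leq\sqrt2\,\nu$ \cite{gratton2012,hallman2020}. With the trace inner product, the usual formula for a minimum-norm solution reads
\begin{equation}\label{eqn:nu}
\nu^2(C,D)=\langle C\ts D,\cL^\dagger(C\ts D)\rangle,\qquad\cL(Z)\equiv C\ts CZ+ZD\ts D.
\end{equation}

\subsection{Tools from convexity and matrix analysis}
We use three standard facts.
\begin{itemize}
\item {\em Minimax} \cite{sion1958}. If $\cW$ and $\cM$ are nonempty convex sets of symmetric matrices and $\cW$ is compact, then $\inf_M\max_W\tr(WM)=\sup_W\inf_M\tr(WM)$.
\item {\em Factorization} \cite{douglas1966}. If $Y\ts Y\preceq Z\ts Z$, then $Y=KZ$ for some $K$ with $\|K\|_2\leq1$.
\item {\em The Kantorovich inequality} \cite{henrici1961}. If $H$ is positive definite with condition number at most $\kappa$, then $\langle y,Hy\rangle\geq\frac{2\sqrt\kappa}{1+\kappa}\|y\|\,\|Hy\|$ for all $y$.
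\end{itemize}

\section{Optimization over a matrix interval}\label{sec:interval}
The norms considered here depend on $\Delta$ only through $\Delta\ts\Delta$, so we first describe the matrices that dominate $\Delta\ts\Delta$ for a feasible $\Delta$. For $T\in\cT$, let $\cM(T)$ be the set of sums $M_1+M_2$ such that
\begin{equation}\label{eqn:lmi}
M_1,M_2\succeq0,\qquad U\ts M_1U\succeq A\ts TA,\qquad V\ts M_2V\succeq R\ts(I-T)R.
\end{equation}
The first lemma combines the parametrization by projectors from \cite{walden1995,sun1996} with a completion argument in the style of Parrott \cite{parrott1978}.

\begin{lemma}\label{lem:gram}
Let $M$ be symmetric. There is a feasible $\Delta$ with $\Delta\ts\Delta\preceq M$ if and only if $M\in\cM(\Pi)$ for some orthogonal projector $\Pi$.
\end{lemma}
\begin{proof}
Feasibility means that $A+\Delta U$ and $R-\Delta V$ have orthogonal ranges. This holds if and only if some $\Pi$ satisfies
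\begin{equation}\label{eqn:feasible}
\Pi\Delta U=-\Pi A,\qquad(I-\Pi)\Delta V=(I-\Pi)R.
\end{equation}
If \eqref{eqn:feasible} holds and $\Delta\ts\Delta\preceq M$, take $M_1=\Delta\ts\Pi\Delta$ and $M_2=M-M_1\succeq\Delta\ts(I-\Pi)\Delta$. These satisfy \eqref{eqn:lmi} with $T=\Pi$.

Conversely, suppose \eqref{eqn:lmi} holds with $T=\Pi$. There are contractions $K_1,K_2$ with $\Pi A=K_1M_1^{1/2}U$ and $(I-\Pi)R=K_2M_2^{1/2}V$. The matrix
\[
\Delta=-\Pi K_1M_1^{1/2}+(I-\Pi)K_2M_2^{1/2}
\]
satisfies \eqref{eqn:feasible}. Its two terms have orthogonal ranges, so $\Delta\ts\Delta\preceq M_1+M_2$.
\end{proof}

In the Frobenius norm, the projector can be relaxed to any $T\in\cT$ because the objective is linear in $T$. In other norms the objective is only convex, and a convex function need not have a minimizer at an extreme point. The next lemma overcomes this difficulty. It shows that, with enough rows, one projector improves on $T$ in all directions at once.

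\begin{lemma}\label{lem:dominate}
Suppose that $m\geq\rank A+\rank R$. For every $T\in\cT$ there is an orthogonal projector $\Pi$ with
\begin{equation}\label{eqn:dominate}
A\ts\Pi A\preceq A\ts TA\quad\text{and}\quad R\ts(I-\Pi)R\preceq R\ts(I-T)R.
\end{equation}
\end{lemma}
\begin{proof}
If $A=0$ take $\Pi=I$, and if $R=0$ take $\Pi=0$. Otherwise, note that \eqref{eqn:dominate} asks for the quadratic form of $T-\Pi$ to be nonnegative on $\mathcal R(A)$ and nonpositive on $\mathcal R(R)$. We may therefore replace $A$ and $R$ by bases of their ranges, and then append columns to $A$ until $[A,R]$ is square. A square matrix is a limit of nonsingular ones, and the projectors form a compact set. So it suffices to treat the case where $[A,R]$ is square and nonsingular.

For $Y\in\cT$, define the block diagonal $m\times m$ matrix
\[
\Gamma(Y)\equiv\Diag\left(A\ts(Y-T)A,\ R\ts(T-Y)R\right).
\]
We seek a projector with $\Gamma(\Pi)\preceq0$. For $c>0$, let $Y_c$ minimize $f_c(Y)\equiv\tr\exp(c\,\Gamma(Y))$ over $\cT$. Write $\exp(c\,\Gamma(Y_c))=\Diag(W_1,W_2)$, where $W_1,W_2\succ0$. The gradient of $f_c$ at $Y_c$ is $cH$, where
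\[
H=AW_1A\ts-RW_2R\ts=[A,R]\Diag(W_1,-W_2)[A,R]\ts.
\]
Since $\cT$ is convex, first-order optimality shows that $Y_c$ minimizes $\tr(YH)$ over $\cT$. The matrix $H$ is nonsingular, so $Y_c$ is a projector. Moreover,
\[
\exp\big(c\,\lambda_{\max}(\Gamma(Y_c))\big)\leq f_c(Y_c)\leq f_c(T)=m,
\]
so $\Gamma(Y_c)\preceq c^{-1}(\log m)I$. Any limit point of $Y_c$ as $c\to\infty$ is the required projector.
\end{proof}

\begin{remark}
Two older ideas lie behind this proof. The minimization in \eqref{eqn:mu_relaxed} is Helstrom's problem of discriminating two quantum states \cite{helstrom1976}, and optimal measurements are known to be projective for linearly independent states \cite{eldar2003}. That result concerns one linear objective. To pass to the semidefinite order, we approximate by minimizers of strictly positive functionals, as in the theorem of Arrow, Barankin, and Blackwell \cite{arrow1953}.
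\end{remark}

Now consider the convex program
\begin{equation}\label{eqn:convex}
\rho^2\equiv\min\left\{\max_{W\in\cW}\tr\big(W(M_1+M_2)\big)\,:\,T\in\cT\text{ and \eqref{eqn:lmi} holds}\right\}.
\end{equation}
The minimum is attained because $\cW$ contains a positive definite matrix. For the spectral and columnwise norms, \eqref{eqn:convex} is a semidefinite program.

\begin{corollary}\label{cor:convex}
We have $\rho\leq\beta_{\cW}\leq\sqrt2\,\rho$. If $m\geq\rank A+\rank R$, then $\beta_{\cW}=\rho$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:gram}, restricting $T$ to projectors in \eqref{eqn:convex} gives the value $\beta_{\cW}^2$. Thus $\rho\leq\beta_{\cW}$. Under the rank hypothesis, Lemma~\ref{lem:dominate} gives for each $T$ a projector with $\cM(T)\subseteq\cM(\Pi)$, so equality holds. In general, let $\Pi$ be the spectral projector of $T$ for the interval $[\frac12,1]$. Then $\Pi\preceq2T$ and $I-\Pi\preceq2(I-T)$, so $2\cM(T)\subseteq\cM(\Pi)$.
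\end{proof}

\section{Main results}\label{sec:main}
It remains to identify \eqref{eqn:main} as the dual of \eqref{eqn:convex}. For $W\succ0$, define
\begin{equation}\label{def:WU}
W_U\equiv(U\ts W^{-1}U)^{-1},\qquad W_V\equiv(V\ts W^{-1}V)^{-1}.
\end{equation}
The matrix $W^{-1/2}UW_UU\ts W^{-1/2}$ is an orthogonal projector, so $UW_UU\ts\preceq W$. Likewise $VW_VV\ts\preceq W$. Consequently, if $W\in\cW$ and $P_0,Q_0$ each have $k$ orthonormal columns, then the pair
\begin{equation}\label{eqn:pair}
P=W_U^{1/2}P_0,\qquad Q=W_V^{1/2}Q_0
\end{equation}
is admissible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\delta_{\cW}=\rho$ for every $m$. Let $(P,Q)$ be admissible with matrix $W$, and let $T,M_1,M_2$ be feasible in \eqref{eqn:convex}. Applying \eqref{eqn:mu_relaxed} to each summand gives
\begin{align*}
\sum_{i=1}^k\mu^2(Ap_i,Rq_i)&\leq\tr(P\ts A\ts TAP)+\tr(Q\ts R\ts(I-T)RQ)\\
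&\leq\tr(M_1UPP\ts U\ts)+\tr(M_2VQQ\ts V\ts)\\
&\leq\tr\big(W(M_1+M_2)\big).
\end{align*}
Hence $\delta_{\cW}\leq\rho$.

For the reverse inequality, let $\cM\equiv\bigcup_{T\in\cT}\cM(T)$. This set is convex, since \eqref{eqn:lmi} consists of linear matrix inequalities in $(T,M_1,M_2)$. By the minimax theorem,
\[
\rho^2=\sup_{W\in\cW}g(W),\qquad g(W)\equiv\inf_{M\in\cM}\tr(WM).
\]
Fix a positive definite $W\in\cW$. Put $L_1=W_UU\ts W^{-1}$ and $L_2=W_VV\ts W^{-1}$, so that
\[
L_1U=I,\qquad L_2V=I,\qquad L_1WL_1\ts=W_U,\qquad L_2WL_2\ts=W_V.
\]
Let $\Pi$ attain the minimum defining $\mu(AW_U^{1/2},RW_V^{1/2})$. Then
\[
M=L_1\ts A\ts\Pi AL_1+L_2\ts R\ts(I-\Pi)RL_2
\]
belongs to $\cM(\Pi)$, and
\begin{equation}\label{eqn:fixedW}
\begin{split}
g(W)\leq\tr(WM)&=\|\Pi AW_U^{1/2}\|_F^2+\|(I-\Pi)RW_V^{1/2}\|_F^2\\
&=\mu^2(AW_U^{1/2},RW_V^{1/2})\leq\delta_{\cW}^2.
\end{split}
\end{equation}
The last step uses \eqref{eqn:hallman} and the admissibility of \eqref{eqn:pair}. If $W\in\cW$ is singular, choose a positive definite $W_0\in\cW$. For $0<t<1$,
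\[
(1-t)g(W)\leq g\big((1-t)W+tW_0\big)\leq\delta_{\cW}^2,
\]
and letting $t\to0$ gives $g(W)\leq\delta_{\cW}^2$. Thus $\rho=\delta_{\cW}$.

Corollary~\ref{cor:convex} now yields (ii) and the first claim of (i). If $\cW=\{W\}$, then Lemma~\ref{lem:gram} applies to the matrix $M$ in \eqref{eqn:fixedW} and gives $\beta_{\cW}\leq\delta_{\cW}$ for every $m$. This completes (i).

For (iii), choose $1\leq n'\leq n$ and $1\leq d'\leq d$ with $n'+d'=m+1$. Let $X=0$ and $\theta=1$, and let
\[
A=[e_1,\ldots,e_{n'},0,\ldots,0],\qquad B=[e_1,e_{n'+1},\ldots,e_m,0,\ldots,0].
\]
If $\|\Delta\|_2<1$, then $A+E$ and $B+F$ have ranks at least $n'$ and $d'$, so their ranges cannot be orthogonal. Hence $\beta_{\cW}\geq1$. On the other hand, \eqref{eqn:lmi} holds for
\[
T=\Diag(\tfrac12,0_{n'-1},I_{d'-1}),\qquad M_1=\tfrac12UU\ts,\qquad M_2=\tfrac12VV\ts.
\]
Since $M_1+M_2=\frac12I$, we get $\delta_{\cW}=\rho\leq1/\sqrt2$. By (ii), both bounds are equalities.
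\end{proof}

There is also a version of the theorem that refers to no norm. It says that bounds in the semidefinite order can be tested one pair of vectors at a time.

\begin{theorem}\label{thm:local}
Suppose that $m\geq\rank A+\rank R$, and let $G_1\in\R^{n\times n}$ and $G_2\in\R^{d\times d}$ be positive semidefinite. There is a projector with $A\ts\Pi A\preceq G_1$ and $R\ts(I-\Pi)R\preceq G_2$ if and only if
\begin{equation}\label{eqn:local}
\mu^2(Ap,Rq)\leq p\ts G_1p+q\ts G_2q\qquad\text{for all }p\in\R^n,\ q\in\R^d.
\end{equation}
\end{theorem}
\begin{proof}
Necessity follows from \eqref{def:mu}. For sufficiency, consider the set of pairs $(Y_1,Y_2)$ such that $Y_1\succeq A\ts TA$ and $Y_2\succeq R\ts(I-T)R$ for some $T\in\cT$. This set is closed and convex. By Lemma~\ref{lem:dominate}, it is enough to show that it contains $(G_1,G_2)$.

If not, some functional $\tr(W_1Y_1)+\tr(W_2Y_2)$ with symmetric $W_1,W_2$ is strictly smaller at $(G_1,G_2)$ than its infimum over the set. That infimum is then finite, which forces $W_1,W_2\succeq0$. By \eqref{eqn:mu_relaxed},
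\[
\tr(W_1G_1)+\tr(W_2G_2)<\mu^2(AW_1^{1/2},RW_2^{1/2}).
\]
By \eqref{eqn:hallman} and \eqref{eqn:local}, there are $P,Q$ with orthonormal columns for which the right side is at most
\[
\tr(P\ts W_1^{1/2}G_1W_1^{1/2}P)+\tr(Q\ts W_2^{1/2}G_2W_2^{1/2}Q).
\]
This does not exceed the left side, a contradiction.
\end{proof}

\subsection{The spectral norm}
For the spectral-norm backward error $\beta_2$, the matrix $W$ can be eliminated.

\begin{theorem}\label{thm:spectral}
If $m\geq\rank A+\rank R$, then
\begin{equation}\label{eqn:spectral}
\beta_2^2=\max_{(P,Q)\neq0}\ \frac{\sum_{i=1}^k\mu^2(Ap_i,Rq_i)}{\|UP\|_F^2+\|VQ\|_F^2-\mu^2(UP,VQ)}.
\end{equation}
Moreover, $\gamma\leq\beta_2\leq\sqrt2\,\gamma$, and $\beta_2=\gamma$ if $k=1$, where
\[
\gamma\equiv\max_{(p,q)\neq0}\frac{\|Rq+Ap\|_2-\|Rq-Ap\|_2}{\|Vq+Up\|_2+\|Vq-Up\|_2}.
\]
\end{theorem}
\begin{proof}
Let $Y_1=UPP\ts U\ts$ and $Y_2=VQQ\ts V\ts$, and let $\omega(P,Q)$ be the least trace of a matrix $W$ that dominates both. The requirement is that $W-Y_1$ dominate both $0$ and $Y_2-Y_1$. The positive part of $Y_2-Y_1$ does so with the least trace. By \eqref{eqn:mu_relaxed},
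\[
\omega(P,Q)=\tr Y_1-\tr_-(Y_1-Y_2)=\|UP\|_F^2+\|VQ\|_F^2-\mu^2(UP,VQ).
\]
A pair is admissible exactly when $\omega(P,Q)\leq1$, so \eqref{eqn:spectral} follows from Theorem~\ref{thm:main} by homogeneity.

For single columns, \eqref{eqn:mu_vector} and the parallelogram law give
\begin{equation}\label{eqn:omega}
\omega(p,q)=\tfrac14\left(\|Vq+Up\|_2+\|Vq-Up\|_2\right)^2.
\end{equation}
Since $p$ may be replaced by $-p$, the maximum of $\mu^2(Ap,Rq)/\omega(p,q)$ is $\gamma^2$. Thus $\gamma\leq\beta_2$, with equality if $k=1$. Finally,
\[
\sum_i\mu^2(Ap_i,Rq_i)\leq\gamma^2\sum_i\omega(p_i,q_i)\leq\gamma^2(\tr Y_1+\tr Y_2)\leq2\gamma^2\omega(P,Q).\qedhere
\]
\end{proof}

With a single right-hand side, the problem reduces to maximizing a concave function of one variable.

\begin{theorem}\label{thm:single}
Let $d=1$ and $m>\rank A$. Write $x,r$ for $X,R$, and set $z\equiv x/\|V\|_2$ and $r_\theta\equiv r/\|V\|_2$. Then
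\begin{equation}\label{eqn:single}
\beta_2=\max_{p\in\R^n}\frac{\|r+Ap\|_2-\|r-Ap\|_2}{\sqrt{\|x+p\|_2^2+\theta^{-2}}+\sqrt{\|x-p\|_2^2+\theta^{-2}}}
\end{equation}
and
\begin{equation}\label{eqn:single_eig}
\beta_2^2=\sup_{0<t<1}\Big\{t\|r_\theta\|_2^2+\lambda_{\min}\Big((1-t)A(I-tzz\ts)^{-1}A\ts-t\,r_\theta r_\theta\ts\Big)\Big\}.
\end{equation}
The expression in braces is concave in $t$.
\end{theorem}
\begin{proof}
We have $\beta_2=\gamma$. The quotient defining $\gamma$ vanishes when $q=0$ or $p=0$, so we may scale $q$ to $1$. This gives \eqref{eqn:single}.

Let $t=\|Vq\|_2^2$, so that $rq=\pm\sqrt t\,r_\theta$. Admissible pairs have $t\leq1$. Those with $t=0$ contribute nothing, and those with $t=1$ are limits of their own smaller multiples. It is therefore enough to consider $0<t<1$. By \eqref{eqn:omega}, the pair is admissible exactly when $Up$ lies in the solid ellipsoid with foci $\pm Vq$ and major semi-axis $1$. The other semi-axes equal $\sqrt{1-t}$, so this condition is
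\[
p\ts(I-tzz\ts)p\leq1-t.
\]
Equivalently, $p=\Omega_t^{1/2}p_0$ with $\|p_0\|_2\leq1$ and $\Omega_t\equiv(1-t)(I-tzz\ts)^{-1}$. By \eqref{def:mu}, lengthening $p_0$ cannot decrease $\mu(Ap,rq)$. So by \eqref{eqn:hallman} and \eqref{eqn:mu_relaxed}, the maximum of $\mu^2(Ap,rq)$ over $p_0$ is
\[
\mu^2(A\Omega_t^{1/2},\sqrt t\,r_\theta)=t\|r_\theta\|_2^2+\tr_-(A\Omega_tA\ts-t\,r_\theta r_\theta\ts).
\]
The last matrix has at most one negative eigenvalue, and it is not positive definite because $m>\rank A$. Hence $\tr_-$ equals $\lambda_{\min}$, which proves \eqref{eqn:single_eig}.

The matrices $\Omega_t$ have a common eigenbasis. Their eigenvalues $1-t$ and $(1-t)/(1-t\|z\|_2^2)$ are concave in $t$, since $\|z\|_2\leq1$. By the Rayleigh quotient characterization, the smallest eigenvalue in \eqref{eqn:single_eig} is a minimum of concave functions.
\end{proof}

\subsection{The remaining Schatten norms}
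Let $\beta_{(s)}$ be the backward error in the Schatten $s$-norm. For $s\geq2$ and $m\geq n+d$, it is given both by the decomposition \eqref{eqn:main} and by the convex program \eqref{eqn:convex}. The next theorem, proved in Appendix~\ref{apx:hard}, shows that $s=2$ is the boundary.

\begin{theorem}\label{thm:hard}
Fix $1\leq s<2$, $X=0$, and $\theta=1$.
\begin{enumerate}
\item[(i)] If $m,n,d\geq2$, there is no set $\mathcal K$ of pairs $(P,Q)$, with any number of columns, such that $\beta_{(s)}^2=\sup_{(P,Q)\in\mathcal K}\sum_i\mu^2(Ap_i,Rq_i)$ for all $A$ and $B$.
\item[(ii)] If $s$ is rational, it is NP-hard to compute $\beta_{(s)}$ to relative error $n^{-48}$ for rational $A$ and $B$ with $d=n$ and $m=2n$.
\end{enumerate}
\end{theorem}

\section{Application to error bounds}\label{sec:bounds}

\subsection{An estimate in every unitarily invariant norm}
Although $\beta_{(s)}$ is hard to compute accurately for $s<2$, a convex program still determines it to a factor of $\sqrt2$. Call a norm, defined for any number of rows, {\em monotone} if $Y\ts Y\preceq Z\ts Z$ implies $\|Y\|\leq\|Z\|$. All unitarily invariant norms and all norms $\|\cdot\|_{\cW}$ are monotone. Define
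\[
\widehat\nu\equiv\min\left\{\left\|\begin{bmatrix}\Delta_1\\\Delta_2\end{bmatrix}\right\|\,:\,(\Delta_1U)\ts R+A\ts\Delta_2V=A\ts R\right\}.
\]
The constraint is linear. In the Frobenius norm, $\widehat\nu$ is the Karlson-Wald\'en estimate $\nu(A,R_\theta)$.

\begin{theorem}\label{thm:kw}
If $m\geq\rank A+\rank R$, then $\widehat\nu\leq\beta\leq\sqrt2\,\widehat\nu$ in every monotone norm.
\end{theorem}
\begin{proof}
If $\Delta$ satisfies \eqref{eqn:feasible}, then $\Delta_1=-\Pi\Delta$ and $\Delta_2=(I-\Pi)\Delta$ satisfy the linear constraint, and $\Delta_1\ts\Delta_1+\Delta_2\ts\Delta_2=\Delta\ts\Delta$. Hence $\widehat\nu\leq\beta$.

Conversely, let $\Delta_1,\Delta_2$ satisfy the linear constraint. For all $p$ and $q$, the Cauchy-Schwarz inequality gives
\[
(p\ts A\ts Rq)^2\leq\left(\|\Delta_1Up\|_2^2+\|\Delta_2Vq\|_2^2\right)\left(\|Rq\|_2^2+\|Ap\|_2^2\right).
\]
Put $M_j=2\Delta_j\ts\Delta_j$. By \eqref{eqn:mu_sandwich}, condition \eqref{eqn:local} holds with $G_1=U\ts M_1U$ and $G_2=V\ts M_2V$. Theorem~\ref{thm:local} and Lemma~\ref{lem:gram} then give a feasible $\Delta$ with $\Delta\ts\Delta\preceq2(\Delta_1\ts\Delta_1+\Delta_2\ts\Delta_2)$.
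\end{proof}

\subsection{Lower bound for multiple right-hand sides}
Hallman \cite[Thm.~5]{hallman2026} obtained a lower bound from a sketch $SA$ when $d=1$, and left open how to choose $P$ and $Q$ when $d>1$. They can be taken from the singular vectors of the solution of a Sylvester equation.

Fix a positive definite $W\in\cW$, and put $C=AW_U^{1/2}$ and $D=RW_V^{1/2}$. For the Frobenius norm, $C=A$ and $D=R_\theta$. Let $Z$ be the minimum-norm solution of
\[
\widetilde\cL(Z)\equiv(SC)\ts(SC)Z+ZD\ts D=C\ts D.
\]
Take a thin SVD $Z=P_0\Diag(\sigma_1,\ldots,\sigma_k)Q_0\ts$, and define $P$ and $Q$ by \eqref{eqn:pair}. Given $SA$, the bound below needs only the two further products $A\ts R$ and $AP$ with $A$.

\begin{theorem}\label{thm:sketch}
Suppose that $(1-\eta)\|Ay\|_2\leq\|SAy\|_2\leq(1+\eta)\|Ay\|_2$ for all $y$, where $0\leq\eta<1$. Then $Z$ exists, and
\[
\frac{1-\eta^2}{1+\eta^2}\,\nu(C,D)\leq\left(\sum_{i=1}^k\mu^2(Ap_i,Rq_i)\right)^{\frac12}\leq\beta_{\cW}.
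\]
\end{theorem}
\begin{proof}
With $\cL$ as in \eqref{eqn:nu}, we have $(1-\eta)^2\cL\preceq\widetilde\cL\preceq(1+\eta)^2\cL$. The two operators therefore have the same range. It contains $C\ts D$, so $Z$ exists. We restrict both operators to this range.

The right inequality follows from Theorem~\ref{thm:main}(ii). For the left one we may assume $C\ts D\neq0$. By \eqref{eqn:mu_sandwich} and the Cauchy-Schwarz inequality,
\[
\langle Z,C\ts D\rangle=\sum_i\sigma_i\,p_i\ts A\ts Rq_i\leq\Big(\sum_i\mu^2(Ap_i,Rq_i)\Big)^{\frac12}\langle Z,\cL Z\rangle^{\frac12},
\]
because $\langle Z,\cL Z\rangle=\sum_i\sigma_i^2(\|Ap_i\|_2^2+\|Rq_i\|_2^2)$.

We finish with the Kantorovich inequality, as in \cite{hallman2026}. Put $y=\cL^{-1/2}(C\ts D)$ and $H=\cL^{1/2}\widetilde\cL^{-1}\cL^{1/2}$. Then $\|y\|_F=\nu(C,D)$, and $H$ has condition number at most $\kappa=(1+\eta)^2/(1-\eta)^2$. Therefore
\[
\frac{\langle Z,C\ts D\rangle}{\langle Z,\cL Z\rangle^{1/2}}=\frac{\langle y,Hy\rangle}{\|Hy\|_F}\geq\frac{2\sqrt\kappa}{1+\kappa}\|y\|_F=\frac{1-\eta^2}{1+\eta^2}\,\nu(C,D).\qedhere
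\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
When $m\geq n+d$, the backward error splits into $\min(n,d)$ vector problems in the spectral norm, the columnwise norm, and every Schatten norm with $s\geq2$. The reason is that the underlying optimization over projectors can be relaxed to a matrix interval with no loss in the semidefinite order. Neither the condition on $m$ nor the condition on $s$ can be dropped.

The results are theoretical, and we have not studied how to evaluate \eqref{eqn:convex} or \eqref{eqn:single_eig} stably in floating-point arithmetic. The upper bounds obtained here require solving a convex program, so the question in \cite{hallman2026} of an accurate upper bound for use inside an iterative solver remains open. It would also be of interest to know whether the factor $\sqrt2$ can be improved in polynomial time for $s<2$.

\section*{Statement on use of LLMs}
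This paper, including its proofs, was produced by a language model.

\appendix
\section{Proof of Theorem~\ref{thm:hard}}\label{apx:hard}
Here $R=B$ and $\Delta=[E,F]$. Let $J=\Diag(I_n,-I_d)$. If $\Delta$ satisfies \eqref{eqn:feasible}, then
\[
\tfrac12\big(\Delta+(2\Pi-I)\Delta J\big)=-[\Pi A,(I-\Pi)B].
\]
Since $2\Pi-I$ and $J$ are orthogonal, the right side has norm at most $\|\Delta\|_{(s)}$. It is feasible for every $\Pi$, and its two blocks have orthogonal ranges. Therefore
\begin{equation}\label{eqn:schatten}
\beta_{(s)}^s=\min_\Pi\ \|\Pi A\|_{(s)}^s+\|(I-\Pi)B\|_{(s)}^s.
\end{equation}

\paragraph{Part (i).}
Suppose that $\mathcal K$ exists, and let $(P,Q)\in\mathcal K$. Discard the indices with $p_i=0$ or $q_i=0$, which contribute nothing. Take $A=e_1a\ts$ and $B=e_1b\ts$. Then \eqref{eqn:mu_vector} and \eqref{eqn:schatten} give
\[
\sum_i\min\left\{(a\ts p_i)^2,(b\ts q_i)^2\right\}\leq\beta_{(s)}^2\leq\min\left\{\|a\|_2^2,\|b\|_2^2\right\}.
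\]
Choose $a$ with every $a\ts p_i\neq0$ and let its length tend to infinity. This shows that $\|Q\|_2\leq1$. By symmetry, $\|P\|_2\leq1$. Hence for all $A$, $B$, and $\Pi$,
\[
\sum_i\mu^2(Ap_i,Bq_i)\leq\|\Pi AP\|_F^2+\|(I-\Pi)BQ\|_F^2\leq\|\Pi A\|_F^2+\|(I-\Pi)B\|_F^2,
\]
and so $\beta_{(s)}\leq\mu(A,B)$.

Now let $A$ and $B$ both have columns $e_1,e_2,0,\ldots,0$, so that $\mu(A,B)=\sqrt2$. All singular values occurring in \eqref{eqn:schatten} are at most $1$, so $\beta_{(s)}^s\geq\mu^2(A,B)=2$. Thus $\beta_{(s)}\geq2^{1/s}>\sqrt2$, a contradiction.

\paragraph{Part (ii).}
We reduce from the maximum cut problem for unweighted graphs, which is NP-hard \cite{garey1976}. The reduction passes through a quadratic problem over projectors. General problems of that type are NP-hard \cite{lai2024}, but we need hardness for a specific objective.

Take a graph with vertices $1,\ldots,n$, adjacency matrix $(g_{ij})$, $N$ edges, and maximum cut size $N_*$. We may assume that $n$ is large, and all implied constants below depend only on $s$. Set
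\[
\epsilon=n^{-6},\qquad\tau=n^{-17},\qquad\Lambda=\Diag(1,\ldots,n),\qquad H_{ij}=|i-j|\,g_{ij},
\]
and
\[
A_0=I+\tau\Lambda-(2-s)\epsilon\tau^2H,\qquad B_0=I+\tau\Lambda.
\]
Let $A$ and $B$ be $A_0$ and $B_0$ with $n$ zero rows appended.

\emph{Step 1: removing the zero rows.} If $T$ is the leading $n\times n$ block of $\Pi$, then the objective in \eqref{eqn:schatten} equals
\[
f(T)=\tr\big[(A_0TA_0)^{s/2}\big]+\tr\big[(B_0(I-T)B_0)^{s/2}\big].
\]
Since $s/2<1$, this function is concave on $0\preceq T\preceq I$, so it has a minimizer that is a projector. Every $n\times n$ projector occurs as a leading block. Thus $\beta_{(s)}^s=\min_\Pi f(\Pi)$, where from now on $\Pi$ is $n\times n$.

\emph{Step 2: expansion.} For symmetric $Y$ with $\|Y\|_2\leq\frac12$, apply Taylor's theorem to the eigenvalues of $\Pi Y\Pi$ on $\mathcal R(\Pi)$. Uniformly in $\Pi$,
\[
\tr\big[(\Pi(I+Y)\Pi)^{s/2}\big]=\tr\Pi+\frac s2\tr(\Pi Y)-\frac{s(2-s)}8\|\Pi Y\Pi\|_F^2+O(n\|Y\|_2^3).
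\]
The matrices $A_0\Pi A_0$ and $\Pi A_0^2\Pi$ have the same eigenvalues, and likewise for $B_0$ and $I-\Pi$. Since $\|\Lambda\|_2=n$ and $\|H\|_2\leq n^2$, we have in the spectral norm
\[
B_0^2=I+2\tau\Lambda+\tau^2\Lambda^2,\qquad A_0^2=B_0^2-2(2-s)\epsilon\tau^2H+O(n^3\tau^3).
\]
Also,
\begin{align*}
\|\Pi\Lambda\Pi\|_F^2+\|(I-\Pi)\Lambda(I-\Pi)\|_F^2&=\tr\Lambda^2-\|\Lambda\Pi-\Pi\Lambda\|_F^2\\
&=\tr\Lambda^2-2\sum_{i<j}(j-i)^2\Pi_{ij}^2.
\end{align*}
Put $f_0\equiv n+s\tau\tr\Lambda+\frac12s(s-1)\tau^2\tr\Lambda^2$. Adding the two expansions gives
\[
f(\Pi)=f_0+s(2-s)\tau^2\sum_{i<j}\left((j-i)^2\Pi_{ij}^2-2\epsilon(j-i)g_{ij}\Pi_{ij}\right)+O(n^4\tau^3).
\]
Completing the square, we obtain
\begin{equation}\label{eqn:expansion}
f(\Pi)=f_0+s(2-s)\,n^{-46}\big(h(\Pi)-N\big)+O(n^{-47}),
\end{equation}
where
\[
h(\Pi)\equiv\sum_{i<j}\left(\frac{(j-i)\Pi_{ij}}\epsilon-g_{ij}\right)^2.
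\]

\emph{Step 3: the minimum of $h$ is $N-N_*+O(1/n)$.} For the upper bound, take a maximum cut. Let $K$ have rows indexed by one side, columns indexed by the other, and entries $K_{ij}=\epsilon g_{ij}/|i-j|$. Then $\|K\|_2\leq n\epsilon$. With the coordinates grouped by side, the projector onto the range of $[I,K\ts]\ts$ is
\[
\Pi=\begin{bmatrix}I\\K\end{bmatrix}(I+K\ts K)^{-1}[I,K\ts]=\begin{bmatrix}I&K\ts\\K&0\end{bmatrix}+O(n^2\epsilon^2).
\]
Each uncut edge contributes $1+O(n^3\epsilon)$ to $h(\Pi)$, and every other pair contributes $O(n^3\epsilon)$. Hence $h(\Pi)=N-N_*+O(n^5\epsilon)$.

For the lower bound, let $\Pi$ minimize $h$. Then $h(\Pi)\leq h(0)=N$, so the triangle inequality gives
\[
\sum_{i<j}\Pi_{ij}^2\leq4N\epsilon^2\leq2n^2\epsilon^2.
\]
From $\Pi^2=\Pi$ we get, for $i\neq j$,
\[
\Pi_{ii}(1-\Pi_{ii})=\sum_{l\neq i}\Pi_{il}^2,\qquad(1-\Pi_{ii}-\Pi_{jj})\Pi_{ij}=\sum_{l\neq i,j}\Pi_{il}\Pi_{lj}.
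\]
Both right sides have modulus at most $2n^2\epsilon^2$. By the first identity, each $\Pi_{ii}$ is within $\frac14$ of $0$ or of $1$, and this defines a cut. If $i$ and $j$ lie on the same side, then $|1-\Pi_{ii}-\Pi_{jj}|\geq\frac12$, so the second identity gives $|\Pi_{ij}|\leq4n^2\epsilon^2$. Each uncut edge therefore contributes at least $1-8n^3\epsilon$ to $h(\Pi)$. There are at least $N-N_*$ such edges, so $h(\Pi)\geq N-N_*-O(n^5\epsilon)$. Since $n^5\epsilon=1/n$, Step 3 is proved.

Combining Step 3 with \eqref{eqn:expansion} yields
\[
N_*=\frac{n^{46}}{s(2-s)}\left(f_0-\beta_{(s)}^s\right)+O(1/n).
\]
Because $\beta_{(s)}^s=O(n)$, an approximation of $\beta_{(s)}$ with relative error $n^{-48}$ gives $\beta_{(s)}^s$ to within $O(n^{-47})$ in polynomial time. Rounding then recovers the integer $N_*$. The entries of $A$ and $B$ are rationals with $O(\log n)$ bits, so the reduction is polynomial. \qed

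\end{document}
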